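\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zb}{\overline{\mathbb{Z}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Br}{\operatorname{Br}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diag}{\operatorname{diag}}

\title{Complex to Rational and Integer Fast Matrix Multiplication: Exact Criteria and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
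\maketitle

\begin{abstract}
The coefficients of a fast matrix multiplication scheme determine the rings over which it can be used.
Moran, Schwartz, and Yuan (2026) showed how to decide whether De Groote actions remove a square root from the coefficients, provided that certain intertwining matrices are unique up to a scalar.
They left open the case without uniqueness, and asked for an exact condition for reaching integer coefficients.

We settle both problems.
For every scheme over every field, we give a necessary and sufficient condition for equivalence to a scheme over a given subfield or principal ideal subring.
For every scheme over a number field, we give an algorithm that finds an equivalent scheme over $\Q$, $\Z$, or $\Z[1/s]$, or determines that none exists, even if the transformation may have arbitrary complex entries.

We also show that deciding whether a rational transformation takes a rational scheme to an integer one is NP-complete, and that the problem stays NP-hard for complex transformations.
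In contrast, equivalence of a rational scheme to one with algebraic integer coefficients is decidable in polynomial time, given the primes in the denominators.
\end{abstract}

\section{Introduction}
\subsection{Background}
A scheme that multiplies small matrices with few multiplications gives, by recursion, a sub-cubic algorithm for all sizes~\cite{Strassen}.
Computer searches often return schemes with inconvenient coefficients.
Irrational coefficients make the arithmetic more expensive, and a denominator $2$ prevents use in characteristic $2$.
One can try to improve the coefficients using the symmetries of matrix multiplication described by de Groote~\cite{Groote}.
For example, Dumas, Pernet, and Sedoglavic~\cite{DPS} obtained a rational version of the complex $\langle4,4,4,48\rangle$ scheme of AlphaEvolve~\cite{AE} in this way.

The closest work to ours is that of Moran, Schwartz, and Yuan~\cite{MSY}.
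For a scheme $\sum_j O_j\otimes P_j\otimes Q_j$ over a quadratic extension $F[\sqrt d]$ in characteristic zero, they consider the \emph{cyclic products} $O_jP_jQ_j$, $P_jQ_jO_j$, and $Q_jO_jP_j$.
For each of these three families $M_j$ they solve
\begin{equation}\label{eq:MSY}
SM_j=\overline{M_j}S\quad\text{for all }j,\qquad S\overline S=I .
\end{equation}
Solvability is necessary for an equivalent scheme over $F$ to exist.
If the solutions are unique up to a scalar, their algorithm finds such a scheme whenever a transformation over $F[\sqrt d]$ gives one.
Their second open problem concerns this uniqueness assumption.

For integer coefficients, Berger et al.~\cite{Berger} gave a necessary condition, and~\cite{MSY} observed that all products of the $M_j$ must have integer trace.
The first open problem of~\cite{MSY} asks for a condition that is also sufficient; see also~\cite[Section 5.4]{Perminov}.
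Conjugating a fixed set of rational matrices into integer matrices is studied in~\cite{Monoids}, and the analogous problem for weighted automata is solved in polynomial time in~\cite{Buna}.
A scheme differs from a fixed set of matrices because scalars can be moved between the three factors of each term.
Handling these scalars is the main difficulty below.

\subsection{Our Contribution}
We replace the cyclic products by arbitrary products of the matrices $O_j,P_j,Q_j$, and keep track of how these products depend on the scalars.
\begin{enumerate}
\item Theorem~\ref{thm:main} is a necessary and sufficient condition for equivalence to a scheme over any subfield or principal ideal subring.
It has no assumption on uniqueness, on the degree of the extension, or on the characteristic.
\item Theorem~\ref{thm:rational} makes the condition explicit for $\Q$ and $\R$, and yields a local--global principle.
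Theorem~\ref{thm:integer} expresses integrality through one polyhedron for each prime.
\item Theorem~\ref{thm:alg} decides, for every scheme over a number field, whether there is an equivalent scheme over $\Q$ or $\Z[1/s]$, and constructs one.
The transformation may be restricted to the given field or allowed to be complex.
We do not claim polynomial running time for this algorithm.
\item Theorem~\ref{thm:complexity} shows that the integer problem for rational schemes is NP-complete under rational transformations and NP-hard under complex ones, even for sub-cubic schemes that pass all the trace tests of~\cite{MSY}.
For algebraic integers it takes polynomial time, given the primes in the denominators.
\end{enumerate}

Several tools come from elsewhere.
Recovering an algebra and an invariant lattice from traces is classical; see Bass~\cite{Bass}.
Lemma~\ref{lem:val} refines a theorem of Breuillard~\cite[Theorem 7]{Breuillard} and follows his use of Wedderburn's theorem.
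Lemma~\ref{lem:twist} is a computation with cocycle twists of graded algebras, which are studied in~\cite{Elduque,EK}; the quadratic behavior of such Brauer obstructions goes back to Zarhin~\cite{Zarhin}.

\section{Preliminary}
\subsection{Notations}
We write $M_n(R)$ for the $n\times n$ matrices over $R$, $E_{ij}$ for the matrix units, $\Zb$ for the algebraic integers, and $v_\ell$ for a fixed extension to $\overline\Q$ of the $\ell$-adic valuation.
A field counts as a principal ideal domain.
A \emph{place} $v$ of $\Q$ is a prime or $\infty$, with $\Q_\infty=\R$.

A central simple $F$-algebra $A$ is \emph{split} if it is isomorphic to a full matrix algebra over $F$, that is, if its class $[A]\in\Br(F)$ is zero.
Let $F$ have characteristic zero.
A \emph{character} is a continuous homomorphism $\chi:\Gal(\overline F/F)\to\Q/\Z$.
It cuts out a cyclic extension $F(\chi)$, and $\kappa_a$ denotes the character of $F(\sqrt a)$.
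For $F=\Q$, let $o_v(\chi)$ be the local degree of $\Q(\chi)$ at $v$, which is the order of the restriction of $\chi$ to $\Q_v$.
We use the following standard facts~\cite{GS,CF}.

\begin{proposition}\label{prop:brauer}
\begin{enumerate}
\item[(a)] The cup product $(\chi,a)\in\Br(F)$ of $\chi$ with the Kummer class of $a\in F^\times$ is bilinear.
It vanishes when $a$ is a norm from $F(\chi)$.
Every class split by $F(\chi)$ equals $(\chi,a)$ for some $a$.
\item[(b)] The local invariants $\inv_v$ identify $\Br(\Q)$ with the finitely supported families in $\Q/\Z$ that have sum zero and whose entry at $\infty$ lies in $\frac12\Z/\Z$.
The index $\ind_v A$ of $A\otimes\Q_v$ is the order of $\inv_v[A]$.
A class is split by $\Q(\chi)$ if and only if $o_v(\chi)$ kills its invariant at every $v$.
\item[(c)] The quotient of $\Q_v^\times$ by the norms from $\Q(\chi)\otimes\Q_v$ is cyclic.
\end{enumerate}
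\end{proposition}

Given the structure constants of a central simple $\Q$-algebra, one can compute its local indices~\cite{NS} and, if it is split, an isomorphism with a matrix algebra~\cite{IRS}.

\subsection{Schemes and the De Groote Action}
An $\langle m,n,p,r\rangle$ \emph{scheme} $\Sc$ is a list of $r$ terms $O_j\otimes P_j\otimes Q_j$, given by nonzero matrices of sizes $m\times n$, $n\times p$, $p\times m$, that satisfy the Brent equations
\begin{equation}\label{eq:brent}
\sum_{j=1}^r O_j\otimes P_j\otimes Q_j=\sum_{a,b,c}E_{ab}\otimes E_{bc}\otimes E_{ca}.
\end{equation}
The right side is the \emph{standard scheme}.
A scheme is \emph{over} $R$ if all entries of its matrices lie in $R$.
It is \emph{coprime} if the numbers $m,n,p$ and the ranks of its $3r$ matrices have greatest common divisor $1$.
For example, a single matrix of rank one suffices.

Two schemes are \emph{$K$-equivalent}, for a field $K$, if they are related by
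\begin{equation}\label{eq:action}
(O_j,P_j,Q_j)\longmapsto(\alpha_jXO_jY^{-1},\ \beta_jYP_jZ^{-1},\ \gamma_jZQ_jX^{-1}),\qquad\alpha_j\beta_j\gamma_j=1,
\end{equation}
with scalars and invertible matrices over $K$.
The remaining De Groote actions reorder the terms, shift the factors cyclically, or transpose.
They preserve $K$-equivalence and the set of entries, so we may ignore them.

\subsection{Words and Rescalings}
Let $\Sc$ be a scheme over $K$ and put $N=m+n+p$.
Let $I_1,I_2,I_3$ be the projections onto the summands of $K^N=K^m\oplus K^n\oplus K^p$.
Regard $O_j$, $P_j$, $Q_j$ as $N\times N$ matrices supported in the blocks $(1,2)$, $(2,3)$, $(3,1)$, and call them \emph{letters}.
A \emph{word} $w$ is a nonempty sequence of letters, of length $|w|$.
We also write $w$ for the product, which is supported in a single block.

Let $\Gamma\cong\Z^{2r}$ be the abelian group with one generator $\deg x$ for each of the $3r$ letters $x$, and relations $\deg O_j+\deg P_j+\deg Q_j=0$.
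The degree of a word is the sum of the degrees of its letters.
For a homomorphism $t$ on $\Gamma$ we abbreviate $t(\deg w)$ to $t(w)$.
A \emph{rescaling} is an element $t\in\Hom(\Gamma,K^\times)$.
Thus~\eqref{eq:action} replaces each word $w$ by $t(w)w$ and conjugates it by $\diag(X,Y,Z)$.

\begin{lemma}\label{lem:span}
The words of length at most $3$ span $M_N(K)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:brent}, $\sum_jP_j(b,1)Q_j(1,a)\,O_j=E_{ab}$ as $m\times n$ matrices.
So the $O_j$ span their block, and likewise the $P_j$ and the $Q_j$.
Products of two or three of these blocks give the other six blocks.
\end{proof}

Fix a basis $b_1,\dots,b_{N^2}$ of such words.
The \emph{test words} are the $O(rN^4)$ words $b_i$, $b_ib_j$, and $xb_ib_j$, where $x$ is a letter.
Let $W$ be the set of test words with nonzero trace, and let $\Gamma_0\subseteq\Gamma$ be generated by their degrees.
For a subfield $F\subseteq K$, a rescaling $t$ is \emph{$F$-admissible} if $t(w)\tr w\in F$ for all $w\in W$.
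We then write $A_t$ for the $F$-span of all rescaled words $t(w)w$.

\section{Results}
Section~\ref{sec:general} proves the general criterion.
Sections~\ref{sec:rational} and~\ref{sec:integer} make it effective for rational and integer coefficients, and Section~\ref{sec:complexity} treats complexity.

\subsection{Equivalent Schemes over a Subring}\label{sec:general}

\begin{theorem}\label{thm:main}
Let $\Sc$ be a scheme over a field $K$, and let $R\subseteq K$ be a principal ideal domain with fraction field $F$.
Then $\Sc$ is $K$-equivalent to a scheme over $R$ if and only if some rescaling $t$ satisfies:
\begin{enumerate}
\item[(i)] $t$ is $F$-admissible;
\item[(ii)] $A_t\cong M_N(F)$;
\item[(iii)] for every word with $|w|\le N^2$, the eigenvalues of $t(w)w$ are integral over $R$.
\end{enumerate}
Condition (ii) follows from (i) if $\Sc$ is coprime or $\Br(F)=0$.
Condition (iii) follows from (i) if $R=F$.
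\end{theorem}

The proof rests on the next two lemmas.

\begin{lemma}\label{lem:algebra}
If $t$ is $F$-admissible, then $A_t$ is a central simple $F$-algebra with basis $t(b_i)b_i$.
It contains $I_1,I_2,I_3$, and all its elements have trace in $F$.
\end{lemma}
\begin{proof}
Rescale so that $t=1$, and let $B=\bigoplus_iFb_i$.
The trace form on $M_N(K)$ is nondegenerate, so the matrix $(\tr b_ib_j)$ is invertible, and its entries lie in $F$.
Hence $y\in B$ if and only if $\tr(yb_j)\in F$ for all $j$.
This holds for $y=xb_i$ by admissibility.
It holds for $y=I_k$ because $\tr(I_kb_j)$ is $0$ or $\tr b_j$.
So $B$ contains $I$ and is stable under left multiplication by letters, which gives $B=A_t$.
Finally $A_t\otimes_FK=M_N(K)$, so $A_t$ is central simple.
\end{proof}

\begin{lemma}\label{lem:val}
Let $v$ be a discrete valuation on a field $F$, with rational values and valuation ring $\Oc$, and extend it to $\overline F$.
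Write $\nu(y)$ for the least valuation of an eigenvalue of a matrix $y$.
Take finitely many letters in $M_N(F)$ whose words span $M_N(F)$.
For $1\le k\le N^2$, let $B_k$ be any set of words of length $k$ with the same $\Oc$-span as all words of length $k$.
Then the infimum $\mu=\inf_w\nu(w)/|w|$ over all words is attained in $B_1\cup\dots\cup B_{N^2}$.
\end{lemma}
\begin{proof}
The number $\mu$ is finite: it is at least the least valuation of an entry of a letter, and some word has nonzero trace.
For $\rho\in\Q$, choose $z$ of valuation $-\rho$ in a finite extension of $F$, with valuation ring $\Oc'$ and uniformizer $\pi$.
Let $\Lambda$ be the $\Oc'$-span of all $z^{|w|}w$.
It is closed under multiplication.
We claim that $\rho\le\mu$ is equivalent to the following condition.
\begin{itemize}
\item[$(*)$] Some basis $B$ of $M_N(F)$ consists of words of length at most $N^2$, and for every word $w=\sum_{b\in B}c_bb$ of length at most $N^2+1$ we have $v(c_b)\ge\rho(|w|-|b|)$ for all $b$.
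\end{itemize}
If $(*)$ holds, the span of the $z^{|b|}b$ contains the scaled letters and is stable under them, so it equals $\Lambda$.
Then $\Lambda$ is finitely generated, its elements are integral, and $\rho\le\mu$.

Conversely, let $\rho\le\mu$.
All traces on $\Lambda$ lie in $\Oc'$.
So $\Lambda$ contains a full lattice and lies in the trace dual of that lattice, and hence is free of rank $N^2$.
In $\Lambda/\pi\Lambda$, the spans of the scaled words of length at most $k$ grow strictly with $k$ until they fill the space.
They therefore fill it for $k=N^2$.
By Nakayama's lemma, $\Lambda$ has a basis of scaled words of length at most $N^2$, which gives $(*)$.

Condition $(*)$ defines a finite union of closed intervals with rational or infinite endpoints.
Hence $\mu$ is rational, and we may take $\rho=\mu$.
The scaled words from $\bigcup_kB_k$ then span $\Lambda$.
Suppose that none of them attains $\mu$.
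Each such scaled word $y$ has $\nu(y)>0$, so $y^{N+1}\in\pi\Lambda$ by Cayley--Hamilton.
By Wedderburn's theorem, a finite-dimensional associative algebra spanned by nilpotent elements is nilpotent.
Thus $\Lambda^q\subseteq\pi\Lambda$ for some $q$.
For every word $w$ we get $(z^{|w|}w)^q\in\pi^{|w|}\Lambda$, and so $\nu(w)/|w|\ge\mu+v(\pi)/q$.
This contradicts the definition of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that~\eqref{eq:action}, with rescaling $t$, gives a scheme over $R$.
Then the matrices $t(w)w$ are simultaneously conjugate to matrices over $R$, which gives (i) and (iii).
Also $A_t$ has dimension $N^2$ and is conjugate to a subalgebra of $M_N(F)$, which gives (ii).

Conversely, assume (i)--(iii) and rescale so that $t=1$.
An isomorphism $A_t\to M_N(F)$ extends to a $K$-automorphism of $M_N(K)$, so by Skolem--Noether it has the form $y\mapsto GyG^{-1}$.
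Apply Lemma~\ref{lem:val} to the letters $GxG^{-1}$ at each prime of $R$.
By (iii), every word has trace in $R$.

Let $\Lambda$ be the $R$-span of $I_1,I_2,I_3$ and all words.
It is a ring contained in the trace dual of $\bigoplus_iRb_i$, so it is finitely generated.
Hence $\mathcal L=\Lambda G^{-1}R^N$ is a finitely generated $R$-submodule of $G^{-1}F^N$ that spans this space over $F$.
It is stable under the letters, and
\[
\mathcal L=I_1\mathcal L\oplus I_2\mathcal L\oplus I_3\mathcal L .
\]
The summands are free, and their bases are $K$-bases of $K^m,K^n,K^p$.
Take these bases as the columns of $X^{-1},Y^{-1},Z^{-1}$.
The resulting scheme is over $R$.

For the last assertions, write $A_t\cong M_k(D)$ with $D$ a division algebra of degree $d$, so that $N=kd$.
Every right ideal of $A_t$ has dimension divisible by $kd^2=Nd$, while $\dim_FyA_t=N\operatorname{rank}y$.
So $d$ divides the rank of every $y\in A_t$.
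Taking for $y$ the projections and the rescaled letters gives $d=1$ for a coprime scheme.
If $\Br(F)=0$, then $d=1$ as well.
Finally, the elements of $A_t$ are algebraic over $F$, which gives (iii) when $R=F$.
\end{proof}

\subsection{Rational and Real Schemes}\label{sec:rational}
We now eliminate the unknown rescaling from Theorem~\ref{thm:main}.
For $k\in\Z^W$ put
\[
\partial k=\sum_{w\in W}k_w\deg w\in\Gamma_0,\qquad J(k)=\prod_{w\in W}(\tr w)^{k_w}.
\]
Let $F_\Sc\subseteq K$ be the field generated by the values of $J$ on a basis of $\ker\partial$.
Smith normal forms can be computed in polynomial time~\cite{KB}.
With repeated squaring, these generators therefore cost polynomially many field operations.

\begin{lemma}\label{lem:admissible}
Let $K$ be algebraically closed.
An $F$-admissible rescaling exists if and only if $F_\Sc\subseteq F$.
If $t$ is one, then $tu$ is $F$-admissible if and only if $u(\Gamma_0)\subseteq F^\times$.
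\end{lemma}
\begin{proof}
If $t$ is admissible and $\partial k=0$, then $J(k)=\prod_w(t(w)\tr w)^{k_w}\in F$.
Conversely, $\Gamma_0$ is free, so $\partial$ has a section $\phi:\Gamma_0\to\Z^W$.
Put $t=1/(J\circ\phi)$ on $\Gamma_0$, and extend $t$ to $\Gamma$ by taking roots.
With $\mathbf 1_w$ the unit vector at $w$, we have $t(w)\tr w=J(\mathbf 1_w-\phi(\deg w))\in F_\Sc$.
The last statement follows from the definition of $\Gamma_0$.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives the following.

\begin{corollary}\label{cor:field}
A coprime scheme over an algebraically closed field $K$ is $K$-equivalent to a scheme over a subfield $F$ if and only if $F_\Sc\subseteq F$.
\end{corollary}

If the scheme is not coprime, $A_t$ may be split for one admissible $t$ and not for another (Section~\ref{sec:applications}).
The next two lemmas describe this dependence.

\begin{lemma}\label{lem:grading}
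If a rescaling $u$ is trivial on $\Gamma_0$, then there is $G\in GL_N(K)$, unique up to a scalar, with $GwG^{-1}=u(w)w$ for every word.
In particular, conditions (i)--(iii) depend only on the restriction of $t$ to $\Gamma_0$.
\end{lemma}
\begin{proof}
For $g\in\Gamma/\Gamma_0$, let $C_g$ be the $K$-span of the $b_i$ with $\deg b_i\equiv g$.
The trace form is nondegenerate and pairs $C_g$ only with $C_{-g}$.
So $y\in C_g$ if and only if $\tr(yb_j)=0$ whenever $\deg b_j\not\equiv-g$.
By the definition of $\Gamma_0$, this gives $I\in C_0$ and $xC_g\subseteq C_{g+\deg x}$ for each letter $x$.
Hence every word $w$ lies in $C_{\deg w}$, and $M_N(K)=\bigoplus_gC_g$ is an algebra grading.
Multiplication by $u(g)$ on $C_g$ is therefore an automorphism, and Skolem--Noether gives $G$.
\end{proof}

For the rest of this subsection, $K$ is algebraically closed of characteristic zero.
Let $e$ be the exponent of the torsion subgroup of $\Gamma/\Gamma_0$, and define the lattice
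\[
H=\{h\in\Hom(\Gamma,\tfrac1e\Z):h(\Gamma_0)\subseteq\Z\}.
\]
For $a\in F^\times$ and $h\in H$, let $a^h$ be the rescaling $g\mapsto\theta^{eh(g)}$, where $\theta^e=a$.
Its restriction to $\Gamma_0$ does not depend on $\theta$.
The Smith normal form shows that $H\to\Hom(\Gamma_0,\Z)$ is onto.
So if $t$ is admissible and the $h_i$ are a basis of $H$, then the admissible rescalings are exactly those that agree on $\Gamma_0$ with some
\begin{equation}\label{eq:twists}
t\,a_1^{h_1}\cdots a_k^{h_k},\qquad a_i\in F^\times .
\end{equation}
Fix a primitive $e$-th root of unity $\zeta$.
By Lemma~\ref{lem:grading}, the linear equations $G_hx=\zeta^{eh(x)}xG_h$, one for each letter $x$, determine an invertible matrix $G_h$ up to a scalar.
It does not depend on $t$.

\begin{lemma}\label{lem:twist}
To each $F$-admissible $t$ and each $h\in H$ one can attach a character $\chi_{t,h}$ such that the following hold, where $t'=ta^h$ with $a\in F^\times$.
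\begin{enumerate}
\item[(a)] The $F$-span of the $t(b_i)b_i$ with $h(b_i)\in\Z$ is an algebra whose center is a product of copies of $F(\chi_{t,h})$.
\item[(b)] $[A_{t'}]=[A_t]+(\chi_{t,h},a)$.
\item[(c)] $\chi_{t',h'}=\chi_{t,h'}$ if $G_h$ and $G_{h'}$ commute, and $\chi_{t',h'}=\chi_{t,h'}+\kappa_a$ if they anticommute.
\item[(d)] If $F\subseteq\R$, then $G_h$ and $G_{h'}$ always commute or anticommute.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $A_t\otimes\overline F$ with $\operatorname{End}(V)$, where $V=\overline F^N$.
We may take $G_h$ in this algebra with $G_h^e=I$.
For $k\in\Z/e$ let $V_k$ be its $\zeta^k$-eigenspace.
A rescaled word $t(w)w$ maps $V_k$ into $V_{k+eh(w)}$.

For $\sigma\in\Gal(\overline F/F)$, the automorphism $1\otimes\sigma$ is conjugation by a $\sigma$-semilinear bijection $f_\sigma$ of $V$.
Up to a scalar, $f_\sigma$ is the only such bijection that commutes with $A_t$.
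Choosing these maps over a finite Galois extension, we have $f_\sigma f_\tau=c_{\sigma,\tau}f_{\sigma\tau}$, and the cocycle $c$ represents $[A_t]$.
This fixes our sign convention for $\Br(F)\cong H^2(F,\overline F^\times)$.

The rescaled words shift the spaces $f_\sigma V_k$ as they shift the $V_k$.
So the linear map equal to $\zeta^k$ on $f_\sigma V_k$ is a scalar multiple of $G_h$.
This means that $f_\sigma V_k=V_{k+j(\sigma)}$ for a unique $j(\sigma)\in\Z/e$.
The map $j$ is a continuous homomorphism, and we put $\chi_{t,h}=j/e$.

(a) Over $\overline F$ this algebra becomes $\prod_k\operatorname{End}(V_k)$.
The Galois group permutes its primitive central idempotents by the shifts $j(\sigma)$, so each has stabilizer $\ker j$.

(b) For an $e$-th root of unity $\xi$, let $G(\xi)$ act as $\xi^k$ on $V_k$.
Then $G(\xi)$ is a power of $G_h=G(\zeta)$, and
\begin{equation}\label{eq:commute}
f_\sigma G(\xi)f_\sigma^{-1}=\sigma(\xi)^{-j(\sigma)}G(\sigma\xi).
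\end{equation}
Put $\xi_\sigma=\sigma(\theta)/\theta$, where $\theta^e=a$.
The maps $f'_\sigma=G(\xi_\sigma)^{-1}f_\sigma$ commute with every $\theta^{eh(w)}t(w)w$, so they are the maps attached to $A_{t'}$.
From~\eqref{eq:commute} and $\xi_{\sigma\tau}=\xi_\sigma\sigma(\xi_\tau)$ we get
\[
f'_\sigma f'_\tau=\sigma(\xi_\tau)^{j(\sigma)}c_{\sigma,\tau}f'_{\sigma\tau}.
\]
The additional factor is the cup product cocycle of $(\chi_{t,h},a)$.

(c) Conjugations by $G_h$ and $G_{h'}$ commute.
So the two matrices commute up to a scalar, and $G_h$ shifts the eigenspaces of $G_{h'}$ by some $\eta\in\Z/e$.
If $\xi_\sigma=\zeta^k$, the shifts of these eigenspaces by $f'_\sigma$ and $f_\sigma$ differ by $k\eta$.
In the commuting case $\eta=0$.
In the anticommuting case $\eta=e/2$ and $(-1)^k=\xi_\sigma^{e/2}=\sigma(\sqrt a)/\sqrt a$.

(d) The map $f_\sigma G_hf_\sigma^{-1}$ also has shift $\eta$.
When $\sigma$ is complex conjugation, it is a multiple of $G_h^{-1}$ by~\eqref{eq:commute}.
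Hence $\eta=-\eta$.
\end{proof}

Now let $K=\C$, and let $F$ be $\Q$ or $\R$; in the second case the only place is $\infty$.
Given an admissible $t$ and any $h_1,\dots,h_k\in H$, put $\chi_i=\chi_{t,h_i}$.
Let $\epsilon=2$ if two of the $G_{h_i}$ anticommute, and $\epsilon=1$ otherwise.
Define
\[
d_v=\operatorname{lcm}\bigl(\epsilon,o_v(\chi_1),\dots,o_v(\chi_k)\bigr).
\]
By Lemma~\ref{lem:twist}(a), the numbers $o_v(\chi_i)$ are local degrees of explicitly given fields.

\begin{proposition}\label{prop:split}
Some rescaling of the form~\eqref{eq:twists} has a split algebra if and only if $\ind_vA_t$ divides $d_v$ at every place $v$.
\end{proposition}
\begin{proof}
Applying Lemma~\ref{lem:twist} to one factor at a time, the algebra of~\eqref{eq:twists} has class
\begin{equation}\label{eq:class}
[A_t]+\sum_i(\chi_i,a_i)+\sum_{\substack{i<j\\G_{h_i}G_{h_j}=-G_{h_j}G_{h_i}}}(\kappa_{a_i},a_j).
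\end{equation}
At $v$, the number $d_v$ kills both sums.
This proves necessity.

For sufficiency over $\R$, suppose $[A_t]\neq0$, so that $d_\infty=2$.
If some $\chi_i\ne0$, take that $a_i=-1$.
Otherwise take $a_i=a_j=-1$ for one anticommuting pair.
With all other parameters equal to $1$, the class~\eqref{eq:class} vanishes.
Over $\Q$ we proceed in two steps.

\emph{Step 1.}
Let $\Sigma$ be the finite set of places where $A_t$ is not split.
If $\epsilon=2$, choose a quadratic character $\psi$ that is nontrivial at every place of $\Sigma$; otherwise put $\psi=0$.
Write the finite group generated by $\psi$ and the $\chi_i$ as a direct sum of cyclic groups, with generators $\psi_j$ of orders $n_j$.
For $v\in\Sigma$, the number $\operatorname{lcm}_jo_v(\psi_j)$ is the exponent of the restriction of this group to $\Q_v$, which is $d_v$.
We can therefore write
\[
-\inv_v[A_t]=\sum_jy_{j,v},\qquad y_{j,v}\in\Q/\Z,\quad o_v(\psi_j)\,y_{j,v}=0 .
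\]
The $\psi_j$ are independent, so Chebotarev's theorem gives a prime $v_0\notin\Sigma$ with $o_{v_0}(\psi_j)=n_j$ for all $j$.
Put $y_{j,v_0}=-\sum_{v\in\Sigma}y_{j,v}$, and $y_{j,v}=0$ at all remaining places.
Then $\sum_jy_{j,v_0}=\sum_v\inv_v[A_t]=0$.

By Proposition~\ref{prop:brauer}, the family $(y_{j,v})_v$ is the family of invariants of a class $(\psi_j,c_j)$, and these classes sum to $-[A_t]$.
Expanding the $\psi_j$ in $\psi$ and the $\chi_i$ gives $a_i,c\in\Q^\times$ with
\[
[A_t]+\sum_i(\chi_i,a_i)+(\psi,c)=0 .
\]
If $\epsilon=1$, we are done.
If $\epsilon=2$, the class~\eqref{eq:class} now has order at most $2$.

\emph{Step 2.}
Replace $t$ by the rescaling from Step 1, and update $\Sigma$ and the $\chi_i$.
Number an anticommuting pair as $h_1,h_2$, in such a way that if $\chi_1$ is trivial at $\infty$ then so is $\chi_2$.
We seek a norm $b$ from $\Q(\chi_2)$ such that, for $v\in\Sigma$, the number $b$ is a square in $\Q_v$ exactly when $o_v(\chi_1)$ is even.

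Local norms of the required kind exist.
The number $1$ is a square norm.
At a prime $v$ there is also a nonsquare norm, by Proposition~\ref{prop:brauer}(c), since $\Q_v^\times/\Q_v^{\times2}$ is not cyclic.
At $\infty$ a nonsquare is needed only if $\chi_1$ is trivial there, and then every element is a local norm.
Squares are open, so weak approximation in $\Q(\chi_2)$ gives $b$.

Multiplying $t$ by $b^{h_2}$ keeps $[A_t]$ and replaces $\chi_1$ by $\chi_1+\kappa_b$, which has even order at every $v\in\Sigma$.
By Proposition~\ref{prop:brauer}, $-[A_t]=(\chi_1+\kappa_b,a)$ for some $a$.
The rescaling $tb^{h_2}a^{h_1}$ has a split algebra.
\end{proof}

\begin{theorem}\label{thm:rational}
Let $F$ be $\Q$ or $\R$.
A complex scheme $\Sc$ is $\C$-equivalent to a scheme over $F$ if and only if $F_\Sc\subseteq F$ and $\ind_vA_t$ divides $d_v$ at every place $v$.
Here $t$ is any one $F$-admissible rescaling, and $d_v$ is formed from any basis of $H$.
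\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} we need an admissible rescaling with a split algebra.
By Lemmas~\ref{lem:admissible} and~\ref{lem:grading}, this requires $F_\Sc\subseteq F$, and it suffices to consider the rescalings~\eqref{eq:twists}.
Apply Proposition~\ref{prop:split}.
\end{proof}

\begin{corollary}
A scheme over $\overline\Q$ is $\overline\Q$-equivalent to a rational scheme if and only if, for every place $v$ and every embedding $\overline\Q\to\overline{\Q_v}$, its image is $\overline{\Q_v}$-equivalent to a scheme over $\Q_v$.
\end{corollary}
\begin{proof}
Necessity is clear.
Under the local conditions, every prime splits completely in $F_\Sc$ by Lemma~\ref{lem:admissible}, so $F_\Sc=\Q$.
Fix a $\Q$-admissible $t$ with algebraic values.
The $G_h$ commute or anticommute by Lemma~\ref{lem:twist}(d), so~\eqref{eq:class} also holds over $\Q_v$.
The local condition then gives $\ind_vA_t\mid d_v$, and Theorem~\ref{thm:rational} applies.
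Two $\C$-equivalent schemes over $\overline\Q$ are $\overline\Q$-equivalent by the Nullstellensatz.
\end{proof}

\subsection{Integer Schemes}\label{sec:integer}
Let $\Sc$ be a rational scheme, and let $\nu_\ell(w)$ be the least $\ell$-adic valuation of an eigenvalue of $w$.
If $w$ has characteristic polynomial $z^N+\sum_ic_iz^{N-i}$, the Newton polygon gives $\nu_\ell(w)=\min_iv_\ell(c_i)/i$.
Define a rational polyhedron in $\Hom(\Gamma,\R)\cong\R^{2r}$ by
\[
\Pi_\ell=\{\lambda:\lambda(w)+\nu_\ell(w)\ge0\text{ for all non-nilpotent }w\text{ with }|w|\le N^2\}.
\]
Fix an integer $s\ge1$.
Call a prime \emph{bad} if it divides a denominator of $\Sc$ and does not divide $s$.
For every other prime $\ell\nmid s$ we have $0\in\Pi_\ell$.

\begin{theorem}\label{thm:integer}
Let $\Sc$ be a rational scheme.
\begin{enumerate}
\item[(a)] $\Sc$ is $\Q$-equivalent to a scheme over $\Z[1/s]$ if and only if $\Pi_\ell$ meets $\Hom(\Gamma,\Z)$ for every bad $\ell$.
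\item[(b)] If $\Sc$ is coprime, it is $\C$-equivalent to a scheme over $\Z[1/s]$ if and only if $\Pi_\ell$ meets $H$ for every bad $\ell$.
\item[(c)] $\Sc$ is $\C$-equivalent to a scheme over $\Zb[1/s]$ if and only if $\Pi_\ell\ne\emptyset$ for every bad $\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
The trivial rescaling is $\Q$-admissible.
So every $\Q$-admissible complex rescaling agrees on $\Gamma_0$ with a finite product
\begin{equation}\label{eq:primes}
t=(-1)^{\lambda_\infty}\prod_\ell\ell^{\lambda_\ell},\qquad\lambda_\infty,\lambda_\ell\in H .
\end{equation}
For this $t$ and $R=\Z[1/s]$, condition (iii) says exactly that $\lambda_\ell\in\Pi_\ell$ for all $\ell\nmid s$.
For coprime schemes (ii) is automatic, which proves (b).
The rational rescalings are those with all exponents in $\Hom(\Gamma,\Z)$, and for them $A_t=M_N(\Q)$.
This proves (a).

In (c), if a transformation exists, we may take it algebraic by the Nullstellensatz.
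Its rescaling $t$ satisfies $v_\ell\circ t\in\Pi_\ell$ for $\ell\nmid s$.
Conversely, choose rational points $\lambda_\ell\in\Pi_\ell$ for the bad primes, and put $t(g)=\prod_\ell\ell^{\lambda_\ell(g)}$ using positive real roots.
These values lie in a number field $F$, and (i)--(iii) hold for the Dedekind ring $R=\Oc_F[1/s]$.
The proof of Theorem~\ref{thm:main} gives a stable module $\mathcal L$ whose summands $I_k\mathcal L$ are projective.
They become free over a finite extension of $F$ in which all ideals of $R$ become principal.
Their bases give the transformation.
\end{proof}

For a general scheme, the splitting condition links the choices at different primes, and infinitely many primes may offer a choice.
Proposition~\ref{prop:split} reduces this to a finite computation.

\begin{theorem}\label{thm:alg}
Let $\Sc$ be a scheme over a number field $L\subseteq\C$.
Let $R$ be $\Q$ or $\Z[1/s]$, and let $K$ be $L$ or $\C$.
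There is an algorithm that decides from these data whether $\Sc$ is $K$-equivalent to a scheme over $R$, and if so constructs the transformation.
\end{theorem}
\begin{proof}
It suffices to find a rescaling satisfying (i)--(iii), or to show that none exists.
Indeed, the proof of Theorem~\ref{thm:main} is then constructive: $G$ comes from an explicit splitting of $A_t$, and $\mathcal L$ is obtained by applying the rescaled letters and the projections to $G^{-1}R^N$ until the generated module stops growing.

\emph{Case $K=\C$, $R=\Q$.}
Theorem~\ref{thm:rational} decides existence.
If the answer is positive, enumerate the $a_i$ in~\eqref{eq:twists} until the algebra splits.

\emph{Case $K=\C$, $R=\Z[1/s]$.}
By the first case we may assume that $\Sc$ is rational.
Let $\Pi$ be the cone obtained from the definition of $\Pi_\ell$ by replacing every $\nu_\ell(w)$ by $0$.
The formula for $\nu_\ell$ shows that $\Pi_\ell=\Pi$ outside a computable finite set of primes.
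By Gordan's lemma we can compute generators $h_1,\dots,h_k$ of the monoid $\Pi\cap H$.
Each nonempty $\Pi_\ell$ is the sum of a rational polytope and $\Pi$.
Let $\Phi_\ell$ be the finite set of points of $H$ in the sum of this polytope and $\sum_i[0,1]h_i$.
We take $\Phi_\ell=\{0\}$ if $\Pi_\ell=\Pi$, and $\Phi_\ell=\emptyset$ if $\Pi_\ell=\emptyset$.
Then
\begin{equation}\label{eq:monoid}
\Pi_\ell\cap H=\Phi_\ell+\textstyle\sum_i\Z_{\ge0}h_i .
\end{equation}
Let $U$ be the finite set of rescalings~\eqref{eq:primes} in which $\lambda_\ell\in\Phi_\ell$ for $\ell\nmid s$, while $\lambda_\infty$ and the $\lambda_\ell$ with $\ell\mid s$ run over representatives of $H/\Hom(\Gamma,\Z)$.

We claim that a scheme over $R$ exists if and only if $t\prod_ia_i^{h_i}$ has a split algebra for some $t\in U$ and $a_i\in\Q^\times$.
Multiplying a rescaling by a rational rescaling does not change its algebra.
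By~\eqref{eq:monoid}, any rescaling satisfying (i)--(iii) agrees on $\Gamma_0$, up to such a factor, with one of the stated form.
Conversely, multiplying the $a_i$ by $e$-th powers makes them integers without changing the algebra, and then (iii) holds by~\eqref{eq:monoid}.
This proves the claim.
Proposition~\ref{prop:split} decides the condition for each $t\in U$, and enumeration then finds the $a_i$.

\emph{Case $K=L$.}
We may assume $F_\Sc=\Q$.
Choose a basis $g_i$ of $\Gamma$ such that $n_1g_1,\dots,n_qg_q$ is a basis of $\Gamma_0$.
The proof of Lemma~\ref{lem:admissible} gives $c_i\in L^\times$ such that $t$ is admissible exactly when $t(g_i)^{n_i}\in c_i\Q^\times$ for $i\le q$.
By Lemma~\ref{lem:grading} we may set $t(g_i)=1$ for $i>q$.

An element $z\in L^\times$ satisfies $z^n\in c\Q^\times$ if and only if $\sigma(z)/z$ is an $n$-th root of $\sigma(c)/c$ for every embedding $\sigma:L\to\C$.
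Each choice of these roots gives a $\Q$-linear system for $z$ whose solution space has dimension at most one.
So, up to rational rescalings, only a computable finite list of admissible $t$ needs to be considered.
For each of them with $A_t$ split, construct the rational scheme.
If $R=\Z[1/s]$, test this scheme by Theorem~\ref{thm:integer}(a), which is a finite list of integer programs.
\end{proof}

Algorithm~\ref{alg:main} collects the steps for $K=\C$.

\begin{algorithm}[ht!]
\caption{Find a $\C$-equivalent scheme over $R=\Q$ or $R=\Z[1/s]$}\label{alg:main}
\textbf{Input:} A scheme $\Sc$ over a number field.
\begin{enumerate}
\item Compute the traces of the test words and the generators of $F_\Sc$. If one of the generators is irrational, report that no scheme exists.
\item Compute an admissible $t$, the algebra $A_t$, and the numbers $d_v$ for a basis of $H$. If $\ind_vA_t\nmid d_v$ for some $v$, report that no scheme exists.
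\item Find a rescaling~\eqref{eq:twists} with split algebra, and replace $\Sc$ by the resulting rational scheme. If $R=\Q$, return it.
\item Compute $U$ and generators of $\Pi\cap H$. Test each $t\in U$ by Proposition~\ref{prop:split}. If all tests fail, report that no scheme exists.
\item Find suitable integers $a_i$, compute $\mathcal L$, and read off $X,Y,Z$ from bases of the $I_k\mathcal L$.
\end{enumerate}
\end{algorithm}

\subsection{Complexity of the Integer Problem}\label{sec:complexity}

\begin{theorem}\label{thm:complexity}
Consider rational schemes with entries written in binary.
\begin{enumerate}
\item[(a)] Given the primes dividing the denominators, $\C$-equivalence to a scheme over $\Zb$ is decidable in deterministic polynomial time.
\item[(b)] Deciding $\Q$-equivalence to a scheme over $\Z$ is NP-complete.
For coprime schemes, deciding $\C$-equivalence to a scheme over $\Z$ is NP-complete.
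\item[(c)] Both problems in (b) remain NP-hard for coprime $\langle n,n,n,r\rangle$ schemes with $r\le n^{2.81}$, linearly independent terms, entries in $\frac12\Z$, and integer cyclic products.
\end{enumerate}
\end{theorem}

We need one lemma for the upper bounds and one construction for hardness.

\begin{lemma}\label{lem:oracle}
Given a prime $\ell$ and a rational point $\lambda$, one can in polynomial time either confirm that $\lambda\in\Pi_\ell$ or find a defining inequality that $\lambda$ violates.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:val} to the letters $\ell^{\lambda(x)}x$ over $\Q(\ell^{1/q})$, where $q$ is a common denominator of $\lambda$.
It shows that we need only test $\lambda(w)+\nu_\ell(w)\ge0$ for the words in the sets $B_k$.
We compute such sets with $|B_k|\le N^2$, without arithmetic in this field.

The candidates for $B_1$ are the letters, and the candidates for $B_{k+1}$ are the words $xw$ with $w\in B_k$.
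In each case there are at most $3rN^2$ candidates, and after scaling they span the required module.
Write the unscaled candidates as the rows of a rational matrix, and perform Gaussian elimination as follows.
Among the unused rows, choose a nonzero entry $c$, in the row labeled $w$, that minimizes $\lambda(w)+v_\ell(c)$.
Clear its column in the other unused rows, and mark its row as used.
Repeat until all unused rows vanish.

On the scaled rows, each operation subtracts a multiple of the pivot row by a scalar of nonnegative valuation.
So the words labeling the used rows span the same module as all candidates.
Gaussian elimination over $\Q$ takes polynomial time for any order of pivots, and words of length at most $N^2$ have entries of polynomial size.
\end{proof}

A \emph{constraint} is an expression $\gamma x_i^{\pm1}y_j^{\pm1}z_k^{\pm1}$ with $\gamma\in\C^\times$ and $1\le i,j,k\le q$, in which one or two of the three variables may be absent.
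With the convention $x_0=y_0=z_0=1$, write it as
\[
\gamma\,\frac{x_i}{x_{i'}}\cdot\frac{y_{j'}}{y_j}\cdot\frac{z_{k'}}{z_k},
\]
using the index $0$ in all unused positions.
Attach to it the matrices $a=E_{ij}$, $b=E_{j'k}$, $c=E_{k'i'}$.
Acting by $X=\diag(x_i)$, $Y=\diag(y_j)$, $Z=\diag(z_k)$ changes the coefficient of $\gamma\,a\otimes b\otimes c$ to the value of the constraint.
If at least two variables occur, then $abc=bca=cab=0$.

Take a list of constraints with distinct monomials.
Start from the standard scheme on the indices $0,\dots,q$ together with two new indices $f,f'$ for each constraint.
For each constraint choose $\delta\in\C^\times$, put $D=E_{ff}$, and let
\[
T=\gamma(a+\delta D)\otimes(b+\delta D)\otimes(c+\delta D).
\]
Replace the two standard terms $D\otimes D\otimes D$ and $D\otimes E_{ff'}\otimes E_{f'f}$ by ten terms:
\begin{itemize}
\item the term $-T$;
\item the seven terms of the expansion of $T$ other than $\gamma\delta^3D\otimes D\otimes D$;
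\item $T'=D\otimes\bigl((1+\gamma\delta^3)D+E_{ff'}\bigr)\otimes D$ and $T''=D\otimes E_{ff'}\otimes(E_{f'f}-D)$.
\end{itemize}
The sum is unchanged, so the result is a scheme, which we call the \emph{constraint scheme}.

\begin{lemma}\label{lem:gadget}
The constraint scheme is coprime and has linearly independent terms.
If it is $\C$-equivalent to a scheme over a principal ideal domain $R\subseteq\C$, then some nonzero complex values of the variables put all constraints in $R$.
\end{lemma}
\begin{proof}
The scheme contains matrices of rank one.
In the basis of tensor products of matrix units, different groups of ten terms and the remaining standard terms have disjoint supports.
Within a group, the coordinates at $D\otimes E_{ff'}\otimes E_{f'f}$, at $D\otimes E_{ff'}\otimes D$, and at $D\otimes D\otimes D$ successively exclude $T''$, $T'$, and $-T$ from a linear relation.
The other seven terms are multiples of distinct basis tensors.

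The standard terms that involve the index $0$ were not changed.
Hence every $E_{ii}$ occurs in each of the three families of cyclic products.
If~\eqref{eq:action} gives a scheme over $R$, the matrices $XE_{ii}X^{-1}$ are orthogonal idempotents over $R$ with sum $I$.
Their images in $R^n$ are free of rank one.
After a further change of basis over $R$ they equal $E_{ii}$, and then $X$ is diagonal.
The same applies to $Y$ and $Z$.
Normalize $x_0=y_0=z_0=1$, which does not change the transformed tensors.
The terms $\gamma\,a\otimes b\otimes c$ now show that all constraints lie in $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Each defining inequality of $\Pi_\ell$ has polynomial bit size.
For such a polyhedron, a polynomial-time separation algorithm gives a polynomial-time test for nonemptiness~\cite[Section 6.4]{GLS}.
So (a) follows from Lemma~\ref{lem:oracle} and Theorem~\ref{thm:integer}(c).

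If such a polyhedron has an integer point, it has one of polynomial bit size, whatever the number of inequalities~\cite[Section 17.1]{Schrijver}.
The same holds for points of $H$, since a basis of $H$ is computable in polynomial time.
A certificate thus consists of the factorizations of the denominators and one lattice point for each bad prime.
Lemma~\ref{lem:oracle} checks it.
By Theorem~\ref{thm:integer}, both problems in (b) lie in NP.

For hardness, take a formula in $q$ variables with distinct clauses of exactly three literals.
For each variable $i$ use the six constraints
\[
x_i,\quad 2/x_i,\quad x_i/y_i,\quad y_i/x_i,\quad x_i/z_i,\quad z_i/x_i .
\]
They are all integers exactly when $x_i,y_i,z_i$ are integers with a common absolute value $1$ or $2$.
Read the value $2$ as true.
Represent a literal on variable $i$ in the first position of a clause by $x_i$ if it is positive and by $2/x_i$ if it is negative.
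Use $y$ and $z$ in the same way for the second and third positions.
The constraint of a clause is half the product of its three expressions.
It is an integer exactly when the clause is satisfied.

Let $\Sc$ be the constraint scheme with $\delta=8$ throughout.
All coefficients $\gamma$ lie in $\{\frac12,1,2,4\}$, so the entries lie in $\frac12\Z$.
Only the terms $\gamma\,a\otimes b\otimes c$ and $-T$ of a clause can have non-integer entries.
Their cyclic products are $0$ and $-\gamma\delta^3D$, so all cyclic products are integer matrices.

If $\Sc$ is $\C$-equivalent to an integer scheme, the formula is satisfiable by Lemma~\ref{lem:gadget}.
Conversely, given a satisfying assignment, act by diagonal matrices with $x_i=y_i=z_i\in\{1,2\}$ for $1\le i\le q$, and with $1$ in all other positions.
Each term $\gamma\,a\otimes b\otimes c$ becomes integral.
Each of $a,b,c$ is multiplied by $\frac12$, $1$, or $2$, so the other coefficients of $T$ become powers of two that are at least $\frac12\cdot8\cdot\frac14=1$.
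The standard terms and $T',T''$ do not change as tensors.
Thus every term is an integer tensor with rational factors.
Rescaling its first two factors to primitive integer matrices makes the third integral.
So $\Sc$ is $\Q$-equivalent to an integer scheme.

It remains to make the scheme sub-cubic.
Suppose $\Sc$ has size $n$ and $r=O(n^3)$ terms.
Let $\Sc'$ be its Kronecker product with the $k$-th power of Strassen's scheme.
Since $7<2^{2.81}$, some $k=O(\log n)$ gives $7^kr\le(2^kn)^{2.81}$, and $\Sc'$ has polynomial size.
Strassen's scheme is integral, has independent terms, and contains matrices of rank one, so $\Sc'$ has all the properties in (c).
If the formula is satisfiable, $\Sc'$ is $\Q$-equivalent to an integer scheme.

Conversely, suppose that a complex transformation makes $\Sc'$ integral.
Strassen's scheme has a term consisting of three identity matrices.
So $\Sc'$ has terms with factors $O_j\otimes I$, $P_j\otimes I$, $Q_j\otimes I$, and the rescaling of these terms defines a rescaling $t$ of $\Sc$.
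For every word $w$ of $\Sc$, the matrix $t(w)w\otimes I$ has rational trace and algebraic integer eigenvalues, and hence so does $t(w)w$.
As $\Sc$ is coprime, Theorem~\ref{thm:main} makes it $\C$-equivalent to an integer scheme.
The formula is therefore satisfiable.
\end{proof}

\section{Applications}\label{sec:applications}
\paragraph{Published schemes.}
The schemes of formats $\langle3,4,7\rangle$, $\langle4,4,9\rangle$, and $\langle2,4,5\rangle$ considered in~\cite{MSY} are coprime because of their dimensions.
The $\langle4,4,4,48\rangle$ scheme of~\cite{AE} is coprime because the first matrix of its rational form in the appendix of~\cite{MSY} has rank one.
By Corollary~\ref{cor:field}, each has a unique smallest coefficient field under complex transformations.
We have not run Algorithm~\ref{alg:main} on these schemes.

\paragraph{Limits of the cyclic products.}
By Theorem~\ref{thm:complexity}(c), the integer problem stays NP-hard when all the trace tests of~\cite{MSY} succeed.
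Unless $\mathrm{NP}=\mathrm{coNP}$, no system of polynomial-size certificates, checkable in polynomial time, can prove every instance of non-existence.

The cyclic products also fail to determine the field.
Let $i=\sqrt{-1}$, and take the constraint $x_1/y_1$ with $\delta=1$ and the constraint $i\,y_1/x_1$ with $\delta=i$.
In both cases $\gamma\delta^3=1$, and the seven expansion terms have zero cyclic products.
So all cyclic products are integer matrices, and $S=I$ solves all three systems~\eqref{eq:MSY}.
The product of the two constraints is $i$, so by Lemma~\ref{lem:gadget} there is no equivalent real scheme.

Next keep only the first constraint, which gives an integer scheme.
Act on it by the diagonal matrix $X$ with $x_1=i$ and all other entries $1$, and by $Y=Z=I$.
The cyclic products do not change, since each is diagonal or supported on the indices $f,f'$.
The algorithm of~\cite{MSY} may therefore choose $S=I$ and return three identity matrices.
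This leaves the non-real term $i\,a\otimes b\otimes c$, although an equivalent integer scheme exists.
So the uniqueness assumption cannot be dropped from the guarantee for that algorithm.

\paragraph{The splitting condition.}
Let $\mathbb H\subseteq M_2(\C)$ be the rational quaternions, spanned by $1$ and
\[
\mathbf i=\begin{bmatrix}i&0\\0&-i\end{bmatrix},\qquad
\mathbf j=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\mathbf k=\begin{bmatrix}0&i\\i&0\end{bmatrix}.
\]
Let $(q_a)$ be a basis of $\mathbb H$, with dual basis $(q_a^*)$ for the trace form.
Then $\sum_{a,b}q_a\otimes q_b\otimes q_b^*q_a^*$ is a $\langle2,2,2,16\rangle$ scheme, because its trace pairing with $A\otimes B\otimes C$ is $\tr(BAC)$, as for the standard scheme.
The trivial rescaling is $\Q$-admissible, so $F_\Sc=\Q$, and its algebra $M_3(\mathbb H)$ is not split.

For the basis $1,\mathbf i,\mathbf j,\mathbf k$, each $q_a$ is a scalar multiple of a rational matrix.
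Moving these scalars to the $q_a^*$ gives a rational scheme.
So it is not enough to test whether a single $A_t$ is split.

For the basis $1,1+\mathbf i,1+\mathbf j,1+\mathbf k$, there is no equivalent real scheme.
If there were, each matrix $Xq_aX^{-1}=(Xq_aY^{-1})(XY^{-1})^{-1}$ would be a scalar multiple of a real matrix.
It has trace $2$, so it would be real.
This would embed the real quaternions in $M_2(\R)$, which is impossible.
So condition (ii) cannot be omitted from Theorem~\ref{thm:main}, nor coprimality from Corollary~\ref{cor:field}.

\section{Open Problems}
\begin{enumerate}
\item The hard instances in Theorem~\ref{thm:complexity} are sub-cubic but far from optimal. Is the integer problem easier for schemes of minimal rank?
\item For rational schemes that are not coprime, we show that $\C$-equivalence to an integer scheme is decidable. Does this problem lie in NP?
\item Our criteria do not control the size of the coefficients. Is there a comparable criterion for coefficients in $\{-1,0,1\}$, a case also raised in~\cite{Perminov}?
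\end{enumerate}

\end{document}
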